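# A Sharp Holding-Time Threshold for Multi-Path Utility Maximization in a Fluid Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Shroff proved that, for small stepsizes, their multi-path algorithm converges with any number $K$ of dual updates per primal update and any relaxation parameters $\beta_i\in(0,1]$. We determine how far this extends when links measure the load of the flows in progress, in a fluid model without blocking or noise. Let $\tau_i$ be the mean age of a flow of class $i$. If $K>\beta_i\tau_i$ for all $i$ and a stationary point exists, the algorithm converges globally under a stepsize bound that does not otherwise depend on the network than through its row and column sums. If $K<\beta\tau$, it fails on two links for every small stepsize, and every fixed stepsize is unstable on long rings. For holding times of infinite variance, no finite $K$ suffices. In that case all finite-dimensional linear time-invariant user and link laws with integral action are unstable on long rings.

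## 1 Introduction

We consider the multi-path utility maximization problem of Lin and Shroff [1]:

$$\max_{x\in C}\ f(x)=\sum_i f_i\Big(\sum_j x_{ij}\Big)\qquad\text{subject to}\qquad Ex\le R. \tag{1}$$

Here $x_i=[x_{ij}]$ lists the rates of class $i$ on its paths. The set $C$ is the product of the convex sets $\{x_i\ge0:\sum_jx_{ij}\in D_i\}$, and $E=[E^l_{ij}]\ge0$ has one row per link. We set $f=-\infty$ outside $C$ and assume that $f$ is proper, concave and upper semicontinuous.

Two of the three applications in [1], QoS routing and pricing, concern flows that keep their path for a random holding time. The holding-time distribution is general, and only its mean enters (1). In these applications $Ex$ is the load that the routing $x$ would produce in the long run. The load that a link actually observes comes from earlier routing decisions. The last paragraph of [1] notes that the constraints involve average loads that cannot be observed exactly, and leaves convergence open in that setting.

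We study the lag in this observation. Although (1) is insensitive to the holding-time distribution, convergence of the algorithm turns out to be governed by its second moment. Three networks give the lower bound.

**Example 1** (admission control). One class uses one link, with $E=R=1$, $D_1=[0,2]$ and $f_1(x)=vx$, where $v>0$. The optimum is $x=1$.

**Example 2** (two paths). One class with fixed demand $D_1=\{2\}$ uses two parallel links of capacity 1. The only feasible point is $(1,1)$.

**Example 3** (ring). There are $N\ge3$ links of capacity 2 and $N$ classes with $D_i=\{2\}$. Class $i$ has two one-link paths, over links $i$ and $i+1$ modulo $N$. The even split $x_i=(1,1)$ is optimal.

In Examples 2 and 3 the nonzero entries of $E$ equal 1. Section 2 states the model and the results. Section 3 proves the lower bounds, and Section 4 proves the matching convergence result.

## 2 The Distributed Algorithm with Measured Load

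Time is slotted, with one dual update per slot. A flow of class $i$ lasts $T_i\in\{1,2,\dots\}$ slots, where $\mathbf E T_i<\infty$. Define

$$w_i(j)=\frac{\mathbf P(T_i>j)}{\mathbf ET_i}\quad(j\ge0),\qquad \tau_i=\sum_jj\,w_i(j)=\frac{\mathbf E[T_i(T_i-1)]}{2\,\mathbf ET_i}.$$

The weights $w_i(j)$ are nonincreasing and sum to 1. They form the age distribution of a flow in progress. The mean age $\tau_i$ is finite exactly when $T_i$ has finite variance.

Suppose that the arrivals of slot $n$ are routed according to $x(n)$. By the infinite-server formula (see [2]), the mean load in slot $n$ is $EX(n)$, where

$$X_i(n)=\sum_{j\ge0}w_i(j)\,x_i(n-j).$$

In our fluid model the links observe this mean. The capacities $R$ are targets, and links do not block flows.

Given $c_i>0$, let

$$x(q,y)=\arg\max_x\Big\{f(x)-q^TEx-\sum_i\frac{c_i}2|x_i-y_i|^2\Big\}.$$

Let $A$ and $B$ be the diagonal matrices of the stepsizes $\alpha^l>0$ and the relaxation parameters $\beta_i\in(0,1]$. Fix an integer $K\ge1$. Slot $n$ belongs to period $t(n)=\lfloor n/K\rfloor$.

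**Algorithm $\mathcal A$ with measured load:**

- **A1)** In slot $n$, set $x(n)=x(q(n),y_{t(n)})$ and $q(n+1)=[q(n)+A(EX(n)-R)]^+$.
- **A2)** At the end of period $t$, set $z_t=x(q(tK+K),y_t)$ and $y_{t+1}=y_t+B(z_t-y_t)$.

The initial data are $y_0$, $q(0)\ge0$ and a bounded *history* $x(n)$, $n<0$. When $T_i\equiv1$, this is the algorithm of [1].

A *stationary point* is a pair with $y^*=x(q^*,y^*)$ and $q^*=[q^*+A(Ey^*-R)]^+$. Then $y^*$ solves (1). We call the point *unstable* if trajectories leave some fixed neighborhood of it from initial data, history included, that are arbitrarily close to it.

**Proposition 1.** *Let all classes have the same holding-time distribution and parameters $c,\beta$, and let all links use the stepsize $\alpha$. Suppose that $K<\beta\tau$, where $\tau=\infty$ is allowed.*

*(a) Consider Example 1, or Example 2 with $q^1(0)+q^2(0)\ge2c$. For each $\eta\in(0,1)$ there is $\alpha_0>0$ such that, for all $\alpha<\alpha_0$, every history in $C$ and $y_0\in C$, the first coordinate of $y_t$ satisfies*

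$$\limsup_{t\to\infty}|(y_t)_1-1|\ge1-\eta,$$

*with one possible exception for each history. The exception is a single value of $(y_0,q(0))$ in Example 1, and of $(y_0,q^1(0)-q^2(0))$ in Example 2.*

*(b) For every $\alpha,c>0$ and all sufficiently large $N$, the even split in Example 3, with any common positive price, is unstable.*

Thus small stepsizes do not even make the error small. In Example 2, almost all of the demand is assigned to one path infinitely often.

The next result shows that the threshold is sharp. As in [1], let $\mathcal S$ and $\mathcal L$ be the largest row sum and the largest column sum of $E$.

**Proposition 2.** *Suppose that a stationary point exists and that $\delta=1-\max_i\beta_i\tau_i/K>0$. Let $\tau=\max_i\tau_i$. If*

$$\max_l\alpha^l\le10^{-5}\,\frac{\delta^2K}{(K+\tau)^2}\,\frac{\min_ic_i}{\mathcal{SL}}, \tag{2}$$

*then from all initial data, $(y_{t(n)},q(n))$ converges to a stationary point $(y^*,q^*)$, and $x(n)$ and $X(n)$ converge to $y^*$.*

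No smoothness, strict concavity or higher moment is needed. Each class can meet the threshold using only its own holding times. We have not optimized the constant in (2), but its order $K/\tau^2$ for long holding times cannot be improved.

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. For all integers $K\ge1$ and $T\ge C_0K$, there is an instance with two links and two classes for which*

$$\mathcal{SL}=2,\qquad \tau=\tfrac{T-1}2,\qquad\delta\ge\tfrac12,\qquad\alpha^1=\alpha^2\le56K\tau^{-2}\min_ic_i,$$

*a stationary point exists, and some trajectory does not converge.*

Finally, we ask whether a different linear update rule could handle infinite variance. In Example 3 write $x_i=(1+a_i,1-a_i)$. Let all classes use one finite-dimensional linear time-invariant law, and let all links use another. In terms of transfer functions and deviations from equilibrium,

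$$a_i=-G(\zeta)\,(q^i-q^{i+1}),\qquad q^l=H(\zeta)\,(EX-R)^l, \tag{3}$$

where $G$ and $H$ are real rational functions, $G$ is proper and $H$ is strictly proper.

The laws have *integral action* if both $G$ and $H$ have a pole at $\zeta=1$. This is what exact optimization asks of such laws. A new split must be sustainable at equal path costs, and a new price must be sustainable at zero excess load. Algorithm $\mathcal A$ with $K=1$ has this form near the even split.

**Proposition 4.** *Suppose that the common holding time has finite mean and infinite variance. For any laws (3) with integral action and all sufficiently large $N$, the closed loop has a solution that grows exponentially and tends to zero as $n\to-\infty$.*

## 3 Proof of Propositions 1, 3 and 4

### 3.1 Preliminaries

Let $W(\zeta)=\sum_jw(j)\zeta^{-j}$. This function is continuous on $|\zeta|\ge1$, with $|W|\le1$ and $W(1)=1$. It need not extend analytically past $\zeta=1$, so we locate roots by a fixed point argument.

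**Lemma 5.** $\liminf_{\theta\downarrow0}\,-\operatorname{Im}W(e^{\mathrm i\theta})/\theta\ge\tau$, *also when $\tau=\infty$.*

*Proof.* We have $-\operatorname{Im}W(e^{\mathrm i\theta})=\mathbf E\big[\sum_{j<T}\sin j\theta\big]/\mathbf ET$. For $0<\theta\le\pi$,

$$\sum_{j<T}\sin j\theta=\frac{\cos(\theta/2)-\cos((T-\frac12)\theta)}{2\sin(\theta/2)}\ge-\tfrac12\tan(\theta/4)\ge-\theta .$$

Divide by $\theta$ and apply Fatou's lemma. ∎

**Lemma 6.** *Let $\omega>0$, and let $\varphi$ be continuous on $\Omega=\{s:\operatorname{Re}s\ge0,\ |s-\mathrm i\omega|\le\omega/2\}$, with $|\varphi-1|\le\epsilon\le\frac12$. Suppose that $\operatorname{Im}\varphi(\mathrm i\theta)<0$ whenever $|\theta-\omega|\le\epsilon\omega$. Then $s^2=-\omega^2\varphi(s)$ has a root with $\operatorname{Re}s>0$ and $|s-\mathrm i\omega|\le\epsilon\omega$.*

*Proof.* Map $s$ to the projection of $\mathrm i\omega\sqrt{\varphi(s)}$ onto the closed right half-plane, using the principal square root. The image lies in $\Omega$, within $\epsilon\omega$ of $\mathrm i\omega$. Brouwer's theorem gives a fixed point $s$.

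If $s=\mathrm i\theta$, then $\operatorname{Re}(\mathrm i\omega\sqrt{\varphi(s)})>0$, which is a contradiction. Hence $\operatorname{Re}s>0$, and the projection is inactive. ∎

All three examples will reduce to the scalar system

$$a(n)=Y_{t(n)}-p(n),\quad p(n+1)=p(n)+\lambda\sum_jw(j)a(n-j),\quad Y_{t+1}=Y_t-\beta p(tK+K). \tag{4}$$

For $k=0,\dots,K-1$ put $\zeta_k=e^{s+2\pi\mathrm ik/K}$ and $W_k=W(\zeta_k)$. Define

$$\chi(s)=1+\frac{\beta\lambda}K\sum_k\frac{\zeta_kW_k}{(\zeta_k-1)(\zeta_k-1+\lambda W_k)}.$$

**Lemma 7.** *Suppose that $K<\beta\tau$, and let $\omega=\sqrt{\beta\lambda/K}$. For all small $\lambda>0$, $\chi$ has a root with $\operatorname{Re}s>0$, and $s=\mathrm i\omega(1+o(1))$ as $\lambda\to0$. For this root, (4) has a solution on all of $\mathbb Z$ with $Y_t=e^{sKt}$ and with $e^{-sn}p(n)$ periodic.*

*Proof.* On $\Omega$, the terms of $\chi$ with $k\ne0$ contribute $O(\lambda)=O(\omega^2)$. Also $(\zeta_0-1)^2/\zeta_0=s^2(1+O(\omega^2))$. Hence $\chi(s)=0$ is equivalent to $s^2=-\omega^2\varphi(s)$, where $\varphi$ is continuous and

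$$\varphi(s)=\frac{W_0\,(1+O(\omega^2))}{1+\lambda W_0/(e^s-1)}=W(e^s)-\frac\lambda s+o(\omega).$$

In particular $\varphi\to1$ uniformly. For $\theta=\omega(1+o(1))$, Lemma 5 gives

$$\limsup_{\lambda\to0}\ \operatorname{Im}\varphi(\mathrm i\theta)/\omega\le-\tau+K/\beta<0 .$$

Lemma 6 now provides the root.

If $Y_t=e^{sKt}$, then a discrete Fourier expansion gives

$$Y_{t(n)}=\sum_k\gamma_k\zeta_k^n,\qquad\gamma_k=\frac{(1-e^{-sK})\,\zeta_k}{K(\zeta_k-1)}.$$

The first two equations of (4) are solved by

$$p(n)=\sum_k\gamma_k\zeta_k^n\,\frac{\lambda W_k}{\zeta_k-1+\lambda W_k}.$$

The third equation then reads $(1-e^{-sK})\chi(s)=0$. ∎

### 3.2 The Main Proofs

**Proof of Proposition 1(a).** Let $\lambda=\alpha/c$. Write the first coordinates of $x(n)$ and $y_t$ as $1+a(n)$ and $1+Y_t$. Put $p=(q-v)/c$ in Example 1 and $p=(q^1-q^2)/(2c)$ in Example 2. With $\operatorname{clip}$ denoting projection onto $[-1,1]$,

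$$a(n)=\operatorname{clip}(Y_{t(n)}-p(n)),\qquad Y_{t+1}=Y_t+\beta\big(\operatorname{clip}(Y_t-p(tK+K))-Y_t\big).$$

We always have $|a|\le1$, $|Y|\le1$ and $|p(n+1)-p(n)|\le\lambda$. The price equation in (4) holds whenever $|p(n)|$ and $\lambda$ are below a fixed positive constant. In Example 2 this is because $q^1+q^2$ never decreases.

Take $\omega$ and $s$ from Lemma 7, and put $\psi_t=(\omega/\lambda)p(tK)$. Then

$$|\psi_{t+1}-\psi_t|\le K\omega,\qquad|Y_{t+1}-Y_t|\le K\omega|\psi_{t+1}|. \tag{5}$$

Suppose that $\limsup|Y_t|<1-\eta$. We show that this determines $(Y_0,\psi_0)$. All $o(1)$ terms below refer to $\lambda\to0$ and are uniform in the initial data.

*Step 1: the trajectory is eventually linear.* While $|Y_t|\le1-\eta$, the variable $Y$ moves against the sign of $\psi_{t+1}$ by at least $\min(K\omega|\psi_{t+1}|,\beta\eta)$. Take $\lambda$ so small that $3K\omega\le\beta\eta$.

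If $|\psi_t|>5$ at a sufficiently late time, then $\psi$ keeps its sign and has modulus at least 3 for the next $\lceil1/(K\omega)\rceil$ periods. Then $Y$ moves by at least 3, which is impossible.

So there is a least $t_0\ge0$ such that $|Y_t|\le1-\eta$ and $|\psi_t|\le5$ for all $t\ge t_0$. From then on $|p(n)|\le5\lambda/\omega+K\lambda=o(1)$, so (4) holds.

*Step 2: boundedness constrains the state at $t_0$.* In this step we move the time origin to period $t_0$. Let

$$\hat p(\zeta)=\sum_{n\ge0}p(n)\zeta^{-n},\qquad\Gamma=(1-e^{-sK})\sum_{t\ge0}Y_te^{-sKt},$$

$$\hat b(\zeta)=\sum_{m\ge1}a(-m)\sum_{n\ge0}w(n+m)\zeta^{-n}.$$

The series converge at $\zeta=\zeta_k$ because $|\zeta_k|>1$. Transforming (4) gives

$$(\zeta_k-1+\lambda W_k)\,\hat p(\zeta_k)=\zeta_kp(0)+\frac{\lambda\Gamma\zeta_kW_k}{\zeta_k-1}+\lambda\hat b(\zeta_k),$$

$$\Gamma=Y_0+\beta p(0)-\frac\beta K\sum_k\hat p(\zeta_k).$$

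After eliminating $\hat p$, the coefficient of $\Gamma$ is $\chi(s)=0$. Therefore

$$Y_0+\beta p(0)=\frac\beta K\sum_k\frac{\zeta_kp(0)+\lambda\hat b(\zeta_k)}{\zeta_k-1+\lambda W_k}. \tag{6}$$

Since $w$ is nonincreasing, summation by parts yields

$$|1-\zeta^{-1}|\,|\hat b(\zeta)|\le\sum_{m\ge1}\min\{|1-\zeta^{-1}|,\ 2w(m)\}.$$

The right side is at most 2, and it tends to 0 as $\zeta\to1$ by dominated convergence. Hence $\hat b(\zeta_0)=o(1/\omega)$, and $\hat b(\zeta_k)=O(1)$ for $k\ne0$. In the original time index, (6) becomes

$$Y_{t_0}+\mathrm i(1+\epsilon_1)\psi_{t_0}=\epsilon_2,\qquad\epsilon_1,\epsilon_2=o(1). \tag{7}$$

Here $\epsilon_1$ does not depend on the trajectory, and $\epsilon_2$ depends on it only through $a(n)$ for $n<t_0K$.

*Step 3: conclusion.* Since $Y_{t_0}$ and $\psi_{t_0}$ are real, (7) determines both, and both are $o(1)$. If $t_0\ge1$, then (5) shows that $Y_{t_0-1}$ and $\psi_{t_0-1}$ are also $o(1)$. This contradicts the minimality of $t_0$. Hence $t_0=0$, and the history determines $(Y_0,\psi_0)$. ∎

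**Proof of Proposition 1(b).** Let $e_i=\cos(2\pi i/N)$ and $\sigma_N=1-\cos(2\pi/N)$, so that $2e_i-e_{i-1}-e_{i+1}=2\sigma_Ne_i$. Let $\bar q>0$ be the common price. Given a real solution of (4) with $\lambda=\alpha\sigma_N/c$, put

$$x_i=(1+ae_i,\,1-ae_i),\qquad y_i=(1+Ye_i,\,1-Ye_i),\qquad q^l=\bar q+\frac{c\,(e_l-e_{l-1})}{\sigma_N}\,p .$$

Substitution shows that these variables satisfy the algorithm as long as they stay in a fixed neighborhood of the stationary point.

For large $N$, Lemma 7 applies. The real part of its solution is bounded for $n\le0$ and unbounded for $n>0$. Arbitrarily small multiples of it therefore leave the neighborhood. ∎

**Proof of Proposition 3.** Two classes with $D_i=\{2\}$ share two parallel links of capacity 2. Let $\epsilon=K/T$, and let $\sigma\in[\frac1{10},1]$ be chosen below. Take

$$T_1\equiv1,\quad\beta_1=1,\quad c_1=c/\sigma;\qquad T_2\equiv T,\quad\beta_2=\epsilon,\quad c_2=c.$$

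Set $\omega=3\pi/(2T)$, $\lambda=K\omega^2/\sigma$ and $\alpha=\lambda c$. Then $\delta\ge\frac12$ and $\alpha\le56Kc/\tau^2$.

Near the even split with a common positive price, the algorithm is linear. Put $p=(q^1-q^2)/(2c)$, and seek a solution in which the auxiliary variables of the two classes deviate by $\sigma e^{sKt}$ and $\epsilon e^{sKt}$. Let $W$ belong to class 2. The construction in Lemma 7 gives such a solution if

$$1+\frac\lambda K\sum_k\frac{\zeta_k(\sigma+\epsilon W_k)}{(\zeta_k-1)(\zeta_k-1+\lambda(\sigma+W_k))}=0 .$$

Take $s=\mathrm i\theta$ with $|\theta-\omega|\le\sqrt\epsilon\,\omega$, and let $\epsilon\to0$. The following estimates are uniform in $K$, $\theta$ and $\sigma$.

For $k\ne0$ we have $|\zeta_k-1|\ge\min(k,K-k)/K$, while $\lambda=O(\epsilon^2/K)$. These terms therefore contribute $O(\lambda K)=O(\epsilon^2)$. The equation becomes $\theta^2=\omega^2\varphi$, where $\varphi$ is continuous in $(\theta,\sigma)$ and

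$$\varphi=1+\frac{\epsilon W_0}\sigma+\frac{\mathrm i\lambda(\sigma+W_0)}\theta+O(\epsilon^2),\qquad W_0=\frac{1-e^{-\mathrm iT\theta}}{T(1-e^{-\mathrm i\theta})}=-\frac{2(1+\mathrm i)}{3\pi}+o(1).$$

Since $\varphi=1+O(\epsilon)$, the function $\theta^2-\omega^2\operatorname{Re}\varphi$ is negative at the left end of the $\theta$-interval and positive at the right end. Moreover,

$$\operatorname{Im}\varphi=\frac\epsilon\sigma\Big(\frac{3\pi\sigma}2-1-\frac2{3\pi}+o(1)\Big)$$

is negative at $\sigma=\frac1{10}$ and positive at $\sigma=1$. The Poincaré–Miranda theorem gives a common zero.

The corresponding solution is bounded on $\mathbb Z$, and $0<K\theta<\pi$. A small multiple of its real part is a trajectory of the algorithm that does not converge. ∎

**Proof of Proposition 4.** The mode $a_i(n)=e_i\,e^{sn}$ solves the closed loop if

$$1+\lambda\,G(e^s)H(e^s)W(e^s)=0,\qquad\lambda=2\sigma_N .$$

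Near $s=0$ we have $G(e^s)H(e^s)=bs^{-m}(1+O(s))$, with $m\ge2$ and real $b\ne0$. The equation is therefore $s^m=-\lambda b\,\varphi(s)$, where $\varphi(s)=W(e^s)(1+O(s))$. It suffices to find a small root with $\operatorname{Re}s>0$ for every small $\lambda$.

Suppose that $m=2$ and $b>0$. Since $\tau=\infty$, Lemma 5 gives $\operatorname{Im}\varphi(\mathrm i\theta)/\theta\to-\infty$ as $\theta\downarrow0$. Lemma 6 then applies with $\omega^2=\lambda b$.

In all other cases, $-\lambda b$ has an $m$-th root $s_0$ with $|\arg s_0|\le\pi/3$. The disc $|s-s_0|\le|s_0|/4$ lies in the open right half-plane. For small $\lambda$, the map $s\mapsto s_0\varphi(s)^{1/m}$ sends this disc into itself, and Brouwer's theorem gives the root. ∎

## 4 Proof of Proposition 2

We use a weighted distance to a stationary point, as in [1]. With measured load it need not decrease, because current prices are paired with old rates. Our task is to show that its increases are summable.

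### 4.1 Preliminaries

Rescale $x_i$ by $\sqrt{c_i}$ and $q^l$ by $(K\alpha^l)^{-1/2}$, and rescale $E$ and $R$ accordingly. Then $c_i=1$, and the dual update is $q(n+1)=[q(n)+(EX(n)-R)/K]^+$.

Let $\varepsilon$ be the spectral norm of the rescaled matrix $E$. It satisfies $\varepsilon^2\le K\mathcal{SL}\max\alpha^l/\min c_i$. With $h=1+\tau/K$, condition (2) gives

$$\varepsilon\le h\varepsilon\le\delta/300 . \tag{8}$$

Fix any stationary point and translate $x$ so that $y^*=0$. Then $R\ge0$ and $\langle q^*,R\rangle=0$. The function $g(x)=f(0)-f(x)+\langle q^*,Ex\rangle$ is a sum of convex functions $g_i(x_i)\ge0$ with $g_i(0)=0$. Moreover,

$$x(q,y)=\operatorname{prox}_g\big(y-E^T(q-q^*)\big),$$

and $\operatorname{prox}_g$ is nonexpansive in each class. Write $E_i$ for the columns of class $i$.

For $t\ge0$ define

$$Q_t=q(tK),\quad r_t=Q_{t+1}-Q_t,\quad d_t=z_t-y_t,\quad v_t=E^T(Q_{t+1}-q^*),\quad s_t=-d_t-v_t .$$

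Then $s_t\in\partial g(z_t)$. We compare $Q_{t+1}$ with the price that the constant load $Ez_t$ would produce:

$$P_t=[Q_t+Ez_t-R]^+,\qquad\rho_t=Q_{t+1}-P_t,\qquad\nu_t=Ez_t-R-r_t+\rho_t .$$

The vector $\nu_t$ lies in the normal cone of the nonnegative orthant at $P_t$. For a slot $n$ in period $t$, put

$$\xi(n)=x(n)-z_t,\qquad e(n)=X(n)-z_t,\qquad u(n)=q(n)-Q_{t+1}.$$

Let $\operatorname{av}_t$ denote the average over the slots of period $t$, and let $\Lambda_t=(\operatorname{av}_t|Ee|^2)^{1/2}$.

**Lemma 8.** *We have $|\rho_t|\le\Lambda_t$, and $|u(n)|\le|r_t|+3\Lambda_t$ throughout period $t$. Also*

$$\langle Q_{t+1}-q^*,r_t\rangle\le\langle v_t,\operatorname{av}_tX\rangle+\Lambda_t^2/4 .$$

*Proof.* Under the constant load $Ez_t$, the price after $k$ slots would be $[Q_t+\frac kK(Ez_t-R)]^+$. By nonexpansiveness, this is within $\Lambda_t$ of $q(tK+k)$. Each of its coordinates is monotone in $k$, so it is within $|P_t-Q_t|\le|r_t|+\Lambda_t$ of $P_t$. The first two claims follow.

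Let $\ell(n)=EX(n)-R$. Write $r_t=\operatorname{av}_t\ell+U$, where $U\ge0$ is the total correction made by the projections.

Consider one link. We have $U\le\operatorname{av}_t\ell^-$. If $U>0$, the price hits zero during the period, so $Q_{t+1}\le\operatorname{av}_t\ell^+$. Hence, at this link,

$$Q_{t+1}U\le\tfrac14\big((\operatorname{av}_t|\ell|)^2-(\operatorname{av}_t\ell)^2\big)\le\tfrac14\operatorname{av}_t(\ell-\operatorname{av}_t\ell)^2\le\tfrac14\operatorname{av}_t(Ee)^2 .$$

The last step holds because $\ell-Ee$ is constant over the period. Sum over the links, and use $\langle q^*,U\rangle\ge0$ and $\langle Q_{t+1}-q^*,R\rangle\ge0$. ∎

Fix a horizon $\bar t$. For a sequence indexed by periods, let $\|a\|^2=\sum_{t=0}^{\bar t}|a_t|^2$. For one indexed by slots, let $\|a\|^2=\sum_{t=0}^{\bar t}\operatorname{av}_t|a|^2$. Define

$$V_t=\tfrac12y_t^TB^{-1}y_t+\tfrac12|Q_t-q^*|^2,\qquad M^2=\max_{t\le\bar t+1}2V_t,\qquad Z^2=\|d\|^2+\|r\|^2 .$$

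Constants in $O(\cdot)$ may depend on the instance and the initial data, but not on $\bar t$.

Set $z_t=0$ for $t<0$ and $\xi(n)=0$ for $n<0$, and let $\Delta z_t=z_t-z_{t-1}$. Then

$$X_i(n)=\sum_jw_i(j)\big(z_{i,t(n-j)}+\xi_i(n-j)\big)+b_i(n). \tag{9}$$

The history enters only through $b_i(n)=\sum_{j>n}w_i(j)x_i(n-j)$. Since $\tau<\infty$, we have $\sum_n|b(n)|<\infty$.

**Lemma 9.** *Up to additive terms $O(1)$,*

$$\|\Delta z_i\|\le\beta_i\|d_i\|+\|E_i^Tr\|,\qquad\|\Delta z\|\le2Z,\qquad\|e\|\le3Z,$$

$$\|\rho\|\le\|\Lambda\|\le3\varepsilon Z,\qquad\|u\|\le2Z,\qquad\|\xi\|\le2\varepsilon Z .$$

*Proof.* Nonexpansiveness gives the first two bounds and $\|\xi\|\le\varepsilon\|u\|$. Lemma 8 gives $\|u\|\le\|r\|+3\varepsilon\|e\|$.

The sequence $n\mapsto z_{i,t(n)}-z_{i,t(n-j)}$ has norm at most $\lceil j/K\rceil\|\Delta z_i\|$. Thus (9) implies

$$\|e_i\|\le(1+\tau_i/K)\|\Delta z_i\|+\|\xi_i\|+O(1).$$

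Since $\beta_i(1+\tau_i/K)\le2$, we obtain

$$\|e\|\le2\|d\|+2h\varepsilon\|r\|+3\varepsilon^2\|e\|+O(1).$$

By (8), $\|e\|\le3Z+O(1)$. The other bounds follow. ∎

We next express ages in periods. For $m\ge1$, the total weight that $\operatorname{av}_tX_i$ gives to period $t-m$ is

$$\bar w_i(m)=\frac1K\sum_{k,k'=0}^{K-1}w_i(mK+k-k').$$

These weights are nonincreasing in $m$. They satisfy $\sum_mm\,\bar w_i(m)=\tau_i/K$, because $t(n)-t(n-j)$ averages to $j/K$ over a period. Consequently

$$\bar w_i(m)\le2h\,\kappa_m,\qquad\kappa_m=\frac1{m(m+1)}. \tag{10}$$

The weights $\kappa_m$ dominate all classes at once, but they have infinite mean. A term-by-term estimate would therefore diverge. The next lemma supplies the cancellation that we need.

**Lemma 10.** *For all vector sequences $a$ and $b$,*

$$\sum_{0\le t'<t\le\bar t}\kappa_{t-t'}\langle a_t-a_{t'},b_t-b_{t'}\rangle\le10\,\|b\|\Big(\sum_{j=1}^{\bar t}|a_j-a_{j-1}|^2\Big)^{1/2}.$$

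*Proof.* The left side equals $\sum_t\big\langle b_t,\sum_{t'\ne t}\kappa_{|t-t'|}(a_t-a_{t'})\big\rangle$. In the inner sum, the coefficient of $a_j-a_{j-1}$ is

$$\frac1{t-j+1}-\frac1{t+1}\quad(j\le t),\qquad\qquad\frac1{t-j}+\frac1{\bar t-t+1}\quad(j>t).$$

This matrix is a sum of the following parts.

- The matrix $1/(t-j)$ with zero diagonal has $\ell^2$ operator norm at most $\pi$, by Hilbert's inequality [3].
- The convolution with $(1,-\kappa_1,-\kappa_2,\dots)$ has norm at most 2.
- The two remaining parts are dominated entrywise by running averages, taken from the two ends of the interval. Each has norm at most 2, by Hardy's inequality [3].

The total is $\pi+6<10$. ∎

The error in pairing a current subgradient with an old rate will be

$$\mu_i(t,t')=\langle s_{i,t}-s_{i,t'},\,z_{i,t}-z_{i,t'}\rangle\ge0 .$$

**Lemma 11.**

$$\sum_{t\le\bar t}\sum_i\sum_{m=1}^t\bar w_i(m)\,\mu_i(t,t-m)\le120\,h\varepsilon Z^2+\tfrac18M^2+O(1+Z).$$

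*Proof.* Fix $t>t'\ge0$. Write $[a]=a_t-a_{t'}$ and $a_t^{+}=a_{t+1}$, and let

$$\Phi(t,t')=\tfrac12[y]^TB^{-1}[y]+\tfrac12|[Q]|^2 .$$

We have $\sum_i\mu_i=-\langle[d],[z]\rangle-\langle[Q^+],E[z]\rangle$. Since $y^+=y+Bd$ and $\beta_i\le1$,

$$\langle[d],[z]\rangle\ge\tfrac12[y^+]^TB^{-1}[y^+]-\tfrac12[y]^TB^{-1}[y].$$

Monotonicity of the normal cone gives $\langle[\nu],[P]\rangle\ge0$. Hence

$$\begin{aligned}\langle[Q^+],E[z]\rangle&\ge\langle[Q^+]-[\rho],[r]-[\rho]\rangle+\langle[\rho],E[z]\rangle\\&\ge\tfrac12|[Q^+]|^2-\tfrac12|[Q]|^2-\langle[\rho],[Q^+-Ez]\rangle,\end{aligned}$$

where we dropped $\frac12|[r]|^2-\langle[\rho],[r]\rangle+|[\rho]|^2\ge0$. Therefore

$$\sum_i\mu_i(t,t')\le\Phi(t,t')-\Phi(t+1,t'+1)+\langle[\rho],[Q^+-Ez]\rangle .$$

Multiply by $\kappa_{t-t'}$ and sum. The $\Phi$ terms telescope along each diagonal, leaving at most $\sum_{m\le\bar t}\kappa_m\Phi(m,0)$. The increments of $Q^+-Ez$ are $r_t-E\Delta z_t$. By Lemmas 9 and 10, the last terms contribute at most $60\varepsilon Z^2+O(1+Z)$.

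Finally, $\Phi(m,0)\le2M^2$. The terms with $m>\lceil32h\rceil$ thus add up to at most $M^2/(16h)$, and the finitely many others are $O(1)$. Multiply by $2h$ and use (10). ∎

To reach the exact threshold, we also need that the prices move about as much as the rates do.

**Lemma 12.**

$$\sum_i\beta_i\|d_i\|^2\le\|r\|^2+10\varepsilon Z^2+2\varepsilon M^2+O(1+M+Z).$$

*Proof.* Let $\Psi_t=f(z_t)-\langle P_t,Ez_t-R\rangle$. The vector $d_t+E^TQ_{t+1}$ is a supergradient of $f$ at $z_t$, and $\langle P_t-P_{t-1},\nu_{t-1}\rangle\le0$. Hence, for $t\ge1$,

$$\Psi_t-\Psi_{t-1}\ge\langle d_t+E^T\rho_t,\Delta z_t\rangle-\langle r_t-\rho_t+\rho_{t-1},\ r_{t-1}-\rho_{t-1}\rangle .$$

Since $\Delta z_t=d_t-(I-B)d_{t-1}$, we have

$$\sum_{t=1}^{\bar t}\langle d_t,\Delta z_t\rangle\ge\sum_i\beta_i\|d_i\|^2-|d_0|^2 .$$

Summation and Lemma 9 now give

$$\sum_i\beta_i\|d_i\|^2\le\Psi_{\bar t}+\|r\|^2+(9\varepsilon+24\varepsilon^2)Z^2+O(1+Z).$$

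It remains to bound $\Psi_{\bar t}$. We have $|z_{\bar t}|\le(1+\varepsilon)M$. Since $q^*=[q^*-R]^+$, also $|P_{\bar t}-q^*|\le(1+2\varepsilon)M$. Using $g\ge0$,

$$\Psi_{\bar t}\le f(0)+|P_{\bar t}-q^*|\,(\varepsilon|z_{\bar t}|+|R|)\le2\varepsilon M^2+O(1+M).\qquad∎$$

### 4.2 The Main Proof

Fix a class, and omit its index for the moment. Let $n$ lie in period $t$, and let $n'=n-j\ge0$ lie in period $t'$. The subgradient inequalities at $z_t$ and $z_{t'}$ give

$$\langle s_t,z_{t'}\rangle=\langle s_t,z_t\rangle+\langle s_{t'},z_{t'}-z_t\rangle-\mu(t,t')\ge g(z_{t'})-\mu(t,t').$$

The vector $s_{t'}-\xi(n')-E^Tu(n')$ is a subgradient of $g$ at $x(n')$. Since $g\ge0$,

$$\langle s_{t'},\xi(n')\rangle\ge-g(z_{t'})+|\xi(n')|^2+\langle E^Tu(n'),\xi(n')\rangle\ge-g(z_{t'})-\tfrac14|E^Tu(n')|^2 .$$

When these inequalities are added, $g(z_{t'})$ cancels. Using $v=-d-s$, we obtain

$$\langle v_t,x(n')\rangle\le-\langle d_t,z_{t'}\rangle+\mu(t,t')+\langle v_t-v_{t'}-d_{t'},\xi(n')\rangle+\tfrac14|E^Tu(n')|^2 . \tag{11}$$

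Insert (9) and (11) into Lemma 8. The summands of (9) with $n'<0$ vanish, and so does $\langle d_t,z_{t'}\rangle$ for those terms. Write $-z_{t'}=-z_t+(z_t-z_{t'})$, and use

$$\langle d_{i,t},z_{i,t}\rangle=\frac{|y_{i,t+1}|^2-|y_{i,t}|^2}{2\beta_i}+\Big(1-\frac{\beta_i}2\Big)|d_{i,t}|^2 .$$

The result is

$$V_{t+1}-V_t+\tfrac12|r_t|^2+\sum_i\Big(1-\frac{\beta_i}2\Big)|d_{i,t}|^2\le F^{(1)}_t+F^{(2)}_t+F^{(3)}_t, \tag{12}$$

with the nonnegative terms

$$F^{(1)}_t=\sum_i\sum_{m\ge1}\bar w_i(m)\,|d_{i,t}|\,|z_{i,t}-z_{i,t-m}|,\qquad F^{(2)}_t=\sum_i\sum_{m=1}^t\bar w_i(m)\,\mu_i(t,t-m),$$

$$F^{(3)}_t=\frac{\Lambda_t^2}4+|v_t|\operatorname{av}_t|b|+\operatorname{av}_t\sum_i\sum_{j\le n}w_i(j)\Big[\big(|v_{i,t}-v_{i,t'}|+|d_{i,t'}|\big)|\xi_i(n')|+\frac{|E_i^Tu(n')|^2}4\Big].$$

We now sum over $t\le\bar t$. The threshold enters through the first term. By Lemma 9,

$$\sum_tF^{(1)}_t\le\sum_i\frac{\tau_i}K\|d_i\|\,\|\Delta z_i\|\le(1-\delta)\|d\|^2+h\varepsilon Z^2+O(Z).$$

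Lemma 11 bounds $\sum_tF^{(2)}_t$. For the third term, note that $v_t-v_{t-1}=E^Tr_t$ and $\sum_jw_i(j)\lceil j/K\rceil\le h$. The Cauchy–Schwarz inequality and Lemma 9 give

$$\begin{aligned}\sum_tF^{(3)}_t&\le\tfrac14\|\Lambda\|^2+O(M)+\big(h\varepsilon\|r\|+\|d\|\big)\|\xi\|+\tfrac14\varepsilon^2\|u\|^2\\&\le5\varepsilon Z^2+O(1+M+Z).\end{aligned}$$

Hence

$$V_{\bar t+1}+\tfrac12\|r\|^2+\delta\|d\|^2-\tfrac12\sum_i\beta_i\|d_i\|^2\le126\,h\varepsilon Z^2+\tfrac18M^2+O(1+M+Z).$$

Add $(1-\delta)/2$ times the inequality of Lemma 12, and use $\beta_i\le1$:

$$V_{\bar t+1}+\frac\delta2Z^2\le131\,h\varepsilon Z^2+\tfrac14M^2+O(1+M+Z).$$

By (8), $\delta/2-131h\varepsilon\ge\delta/20$. Absorbing the term $O(Z)$, we get

$$V_{\bar t+1}+\frac\delta{40}Z^2\le\tfrac14M^2+O(1+M).$$

This holds for every horizon, and $M$ is nondecreasing in the horizon. Taking the maximum over horizons up to $\bar t$ gives $\frac12M^2\le\frac14M^2+O(1+M)$. Thus $M$, and then $Z$, are bounded independently of $\bar t$.

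It follows that $(y_t,Q_t)$ is bounded and that $d$, $r$, $\rho$, $u$, $\xi$ and $e$ tend to zero. By continuity, every limit point of $(y_t,Q_t)$ is stationary. The right side of (12) is summable, so $V_t$ converges.

The stationary point used to define $V_t$ was arbitrary. Choosing it to be a limit point shows that $V_t\to0$. Since $u$, $\xi$ and $e$ tend to zero, $q(n)$, $x(n)$ and $X(n)$ converge as well. ∎

## 5 Related Works and Concluding Remarks

The algorithm and the weighted distance are due to Lin and Shroff [1], and (11) adapts the cross-term estimate in their Lemma 2. Their later papers treat measurement noise [4] and QoS routing [5]. For $T_i\equiv1$, condition (2) has order $1/K$ in place of the order $1/K^2$ in [1], although its constant is far worse. The use of monotonicity between different times in Lemma 11 is in the spirit of Zames and Falb [6]. We are not aware of an earlier convergence threshold for this algorithm in terms of holding times.

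Kelly and Voice [7] give a sufficient condition for the local stability of multi-path control, in which each route's gain is limited by its own round-trip time. Our condition has a similar local form. It is also sharp, gives global convergence, and allows unbounded lags. For fair bandwidth sharing, fluid stability is known to hold for general file-size distributions [8]. Proposition 1 shows that the present algorithm has no such insensitivity.

The use of long rings against fixed gains follows work on scale fragility. Tegling, Bamieh and Sandberg [9] show that consensus laws with three or more integrators lose stability as the algebraic connectivity tends to zero. The case $m\ge3$ in the proof of Proposition 4 is the same effect. What is new is that infinite variance makes two integrators enough, whatever finite-dimensional compensation is added.

The lower bounds concern links that price the load they carry. A link that knows the mean holding times can instead estimate $Ex(n)$ from new arrivals, which removes the lag. Similarly, Paganini and Goldsztajn [10] drive their proximal load balancer by virtual queues that count tasks at the time of assignment. Our results show what can go wrong without such a design.

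The strict inequality in Proposition 2 cannot be dropped. For $K=1$ and $\mathbf P(T>j)=(1+\beta)^{-j}$, we have $\beta\tau=1$. The equation $\chi=0$ then reduces to $(\zeta_0-1)^2+\beta\lambda\zeta_0=0$, so Example 2 has undamped oscillations for all $\lambda<4/\beta$. We have not settled the boundary case for $K>1$, the best dependence of (2) on $\delta$, or its best order when $K$ is much larger than $\tau$. Blocking and random fluctuations of the load also remain open.

## References

[1] X. Lin and N. B. Shroff, "The multi-path utility maximization problem," *Proc. Allerton Conference on Communication, Control, and Computing*, 2003.

[2] S. G. Eick, W. A. Massey and W. Whitt, "The physics of the $M_t/G/\infty$ queue," *Operations Research* 41, 1993.

[3] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952, Chapters VIII and IX.

[4] X. Lin and N. B. Shroff, "Utility maximization for communication networks with multipath routing," *IEEE Transactions on Automatic Control* 51, 2006.

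[5] X. Lin and N. B. Shroff, "An optimization-based approach for QoS routing in high-bandwidth networks," *IEEE/ACM Transactions on Networking* 14, 2006.

[6] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control* 6, 1968.

[7] F. Kelly and T. Voice, "Stability of end-to-end algorithms for joint routing and rate control," *ACM SIGCOMM Computer Communication Review* 35, 2005.

[8] F. Paganini, A. Tang, A. Ferragut and L. L. H. Andrew, "Network stability under alpha fair bandwidth allocation with general file size distribution," *IEEE Transactions on Automatic Control* 57, 2012.

[9] E. Tegling, B. Bamieh and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[10] F. Paganini and D. Goldsztajn, "Dynamic load balancing for cloud systems under heterogeneous setup delays," arXiv:2505.03596.
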